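# How Many Observations Must a Dependence Measure Compare to Avoid Masking?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting variables by maximizing a dependence measure can fail because strong variables mask weak ones. Liu and Ruan proved this for their metric learning objective, which averages over pairs of observations. We ask whether larger tuples repair the defect. An objective has *order $m$* if its value on each set of features is an expectation over $m$ independent observations of those features and a binary response, or a ratio of two such expectations. It is *correct* if every maximizing set carries all the information about the response and some maximizing set contains no noise. Noise variables are independent of the signal and the response, but may depend on one another. With at most $s$ signal variables:

- No objective of order $m\le\log_2 s$ is correct, even for binary features.
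- An explicit objective of order $(2+o(1))\log^2 s/\log\log s$ is correct for any number of real-valued features.
- If no ratio is used and the objective must respond quadratically to a weak XOR signal, the least order lies between $s+2$ and $4s$.

The obstruction concerns maximization over sets of features. Scores of order four that look at all features do identify the signal set, and they yield a selection procedure with finite sample familywise error control.

## 1. Introduction

A genetic variant may change the size of another variant's effect without reversing its direction. A variable selection method ought to report both. A popular nonparametric recipe scores each set of features by its dependence with the response and keeps the best set [17]. The usual scores are averages over a few observations at a time, so they require no model, density estimate or regression.

Liu and Ruan [8] analyzed one such score. Let $Y\in\{0,1\}$ have balanced classes, and let $(Y',X')$ be an independent copy of $(Y,X)$. Their metric learning objective is
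$$F(\beta)=\mathbb E\big[f(\|X-X'\|_{q,\beta}^q)\mid Y\ne Y'\big]-\mathbb E\big[f(\|X-X'\|_{q,\beta}^q)\mid Y=Y'\big].$$
Here $\|x\|_{q,\beta}^q=\sum_j\beta_j|x_j|^q$, $q\in\{1,2\}$, and $f'$ is strictly completely monotone. They found that $F$ is *self-penalizing*, meaning that it drives noise weights to zero unaided. They also found *masking*, in which it does the same to informative variables.

The two variants above give an example. Let $X_1,X_2$ be independent fair bits with
$$\mathbb E[2Y-1\mid X]=(-1)^{X_1}\big(c_1+c_2(-1)^{X_2}\big),\qquad 0<c_2<c_1<1-c_2 .$$
Then
$$2F(\beta)=(c_1^2+c_2^2)\big(f(\beta_1)-f(0)\big)+(c_1^2-c_2^2)\big(f(\beta_1+\beta_2)-f(\beta_2)\big).$$
Since $f'$ is positive and strictly decreasing, the only stationary point on a box $[0,\rho]^2$ is $(\rho,0)$. No choice of $f$ finds $X_2$.

Liu and Ruan concluded that dependence maximization is unsound on its own. They repaired it by reweighting the data repeatedly, which brings nonparametric regression back in. Yet mutual information never masks, so the fault must lie in some property of $F$. A conspicuous one is that $F$ compares only two observations at a time. How many must a dependence measure compare before maximizing it becomes sound?

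### 1.1 The Order of an Objective

**Definition 1.** An *objective* assigns to each $J\subseteq[p]$ a number $\Phi(J;P)$ that depends only on the law $P_J$ of $(Y,X_J)$. It has *order $m$* if
$$\Phi(J;P)=\frac{\mathbb E\,h_J(Z_1,\dots,Z_m)}{\mathbb E\,g_J(Z_1,\dots,Z_m)},\qquad Z_1,\dots,Z_m\ \text{i.i.d. from }P_J,$$
where the denominator is nonzero on the laws considered. It is *polynomial* if $g_J\equiv1$. The kernels may depend on $J$, $p$ and a sparsity bound, but not on $P$.

Polynomial objectives are those estimated without bias by U-statistics. The Hilbert–Schmidt independence criterion (HSIC) [4] and squared distance covariance are polynomial of order four. With class balancing included, $F(\rho\mathbf 1_J)$ is a ratio of order four. Distance correlation and centered kernel alignment are increasing functions of ratios of order eight.

We show that no fixed order avoids masking without rewarding noise. The order needed for $s$ signal variables nevertheless grows only polylogarithmically in $s$. Our two bounds differ by a factor of order $\log s/\log\log s$, and we do not close this gap.

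### 1.2 Relation to Prior Work

The negative results we know of concern particular measures: the metric learning family [8, Proposition 2] and HSIC [9]. Self-penalization is studied further in [6, 12]. Our lower bound allows arbitrary kernels, normalization by a second U-statistic, and a different design for every subset.

Correct objectives exist if the order is unrestricted. Mutual information is one. Another is $\operatorname{Var}\mathbb E[Y\mid X_J]$, which underlies the coefficient of Azadkia and Chatterjee [1] for a binary response. On binary features, the latter is a ratio whose order is exponential in $|J|$.

The closest polynomial construction is Streitberg's interaction measure [18], kernelized in [10]. It vanishes whenever a joint law factorizes, and it has order $s+1$ on $s+1$ variables. Our construction starts from Good's use of roots of unity to represent cumulants [3]. It replaces one long cycle by several short cycles of prime length, as in Landau's construction of permutations of large order [7].

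Our lower bound adapts Benson's proof of Noether's degree bound in invariant theory [13, 2]. Our characterization of the signal set is a statistical form of the commutator test for factors of multilinear polynomials [16]; a related fact about entanglement appears in [14]. Ryabko [15] recovers independent blocks consistently through a sequence of mutual information comparisons. Our procedure uses one pass, and its calibration is the standard maximum-statistic randomization argument [19, 5].

### 1.3 Problem Setup

Let $Y\in\{0,1\}$ and $X\in\mathbb R^p$. As in [8], the *signal set* $S$ is the smallest set for which
$$(Y,X_S)\perp X_{S^c}.$$
It exists because sets with this property are closed under intersection. Variables outside $S$ are *noise*. A set $J$ is *sufficient* if $Y\perp X\mid X_J$.

For $1\le s\le p$, let $\mathcal P_s$ be the class of all laws with $|S|\le s$. Our lower bounds use only $\mathcal B_s$, the class of strictly positive laws on $\{0,1\}^{s+1}$, for which $p=s$. Two questions about scope deserve an answer.

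- *May the noise variables depend on each other?* Yes, as in [8]. The lower bounds use this freedom, and the positive results allow it.
- *What about continuous weights?* The lower bounds apply to $J\mapsto\Phi(\beta\odot\mathbf 1_J)$ for every fixed $\beta$. They also cover maximization over a box when the objective is affine in a monotone reparametrization of each weight, since the maximum on every face is then attained at a vertex. This includes $F$ with $f(x)=-e^{-x}$ on binary features. They do not cover an arbitrary inner optimization. Indeed, maximizing an expected log-likelihood over all models gives mutual information up to a constant.

### 1.4 Outline of Paper

- Section 2 states two axioms and gives the lower bounds.
- Section 3 constructs a correct objective of polylogarithmic order.
- Section 4 gives a finite sample procedure that avoids maximization.
- The appendices contain all proofs.

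**Notation.** We identify signed measures on binary variables with tensors. Put $a=(\frac12,\frac12)$ and $b=(\frac12,-\frac12)$. For $|\theta|<1$, the XOR signal of strength $\theta$ is
$$P_\theta=a^{\otimes(s+1)}+\theta\,b^{\otimes(s+1)},\qquad P_\theta(y,x)=2^{-s-1}\big(1+\theta(-1)^{y+x_1+\dots+x_s}\big).$$
All its proper marginals are uniform. We reorder tensor factors without comment.

## 2. Masking at Every Fixed Order

### 2.1 Two Axioms

**Axiom 1 (no masking).** Every maximizer of $J\mapsto\Phi(J;P)$ is sufficient.

**Axiom 2 (no reward for noise).** Some maximizer of $J\mapsto\Phi(J;P)$ is contained in $S$.

An objective is *correct* on a class if both axioms hold for every law in the class. By appending independent fair bits, we see that an objective correct on $\mathcal P_s$ restricts to one correct on $\mathcal B_s$.

The axioms mention only global maximizers, but they constrain every value of the objective.

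**Proposition 1.** Let $\Phi$ be continuous in $P$ and correct on $\mathcal B_s$. For all $P\in\mathcal B_s$ and $J\subseteq K\subseteq[s]$,
$$\Phi(J;P)\le\Phi(K;P).$$
Equality holds if $X_{K\setminus J}\perp(Y,X_J)$. The inequality is strict if $Y\not\perp X_K\mid X_J$.

The proof is in Appendix A.1.

**Remark.** A continuous objective that strictly penalizes noise therefore cannot be correct. A correct one must be exactly indifferent to noise, since a noise variable is a limit of weak signals.

### 2.2 The Order Must Grow

Indifference to noise imposes one polynomial identity for every possible noise set. At low order, these identities leave no room for an XOR signal.

Let $U$ be a finite-dimensional real vector space. Call a tensor in $U\otimes(\mathbb R^2)^{\otimes d}$ *split* if it equals $\psi\otimes\chi$, where $\chi$ occupies a nonempty set $N\subseteq[d]$ of the last $d$ factors and $\psi$ occupies all the other factors.

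**Lemma 1.** Let $\kappa$ be a homogeneous polynomial of degree $m$ on $U\otimes(\mathbb R^2)^{\otimes d}$ that vanishes on split tensors. If $0\le r\le m$ and $d\ge\binom mr$, then for all $u,v\in U$ the coefficient of $\theta^r$ in
$$\kappa\big(u\otimes a^{\otimes d}+\theta\,v\otimes b^{\otimes d}\big)$$
is zero.

Ratios need a further argument, because noise can multiply numerator and denominator by a common factor. For example, take $f(x)=-e^{-x}$ and divide $F$ by $\mathbb E\,e^{-\|X-X'\|_{q,\beta}^q}$. The result ignores noise and detects every XOR. We show that the monotonicity in Proposition 1 permits such a cancellation only when the degree of the reduced fraction increases. This can happen at most $m$ times along a chain of subsets.

**Theorem 1.** If an objective of order $m$ is correct on $\mathcal B_s$, then $s<2^m$.

The proofs of Lemma 1 and Theorem 1 are in Appendices A.2 and A.3.

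### 2.3 Sensitivity to Weak Signals

Let $\Phi$ be polynomial and correct on $\mathcal B_s$. By Proposition 1, the polynomial
$$\theta\mapsto\Phi([s];P_\theta)-\Phi(\emptyset;P_\theta)$$
vanishes at zero and is positive for $0<|\theta|<1$. Its order of vanishing $r$ is therefore even. We call $r$ the *response exponent*. For comparison, $F$ and HSIC are proportional to $\theta^2$ on $P_\theta$.

**Theorem 2.** If a polynomial objective of order $m$ is correct on $\mathcal B_s$ and has response exponent $r$, then
$$\binom{m-1}{r-1}\ge s+1 .$$
In particular, a quadratic response requires $m\ge s+2$.

The proof is in Appendix A.4.

## 3. Designing an Objective Without Masking

### 3.1 Pairs Determine the Signal Set

For two independent observations $(Y,X)$ and $(Y',X')$, define
$$V_i=\big(\min(X_i,X_i'),\ \max(X_i,X_i')\big),\qquad W_j=(Y-Y')\operatorname{sign}(X_j-X_j').$$
Thus $V_i$ records the two values of feature $i$ and forgets which observation had which. The variable $W_j$ is the concordance used in Kendall's tau.

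Let $k(v,v')=e^{-\|v-v'\|_1}$ on $\mathbb R^2$, and let $\varphi$ be its unit-norm feature map. For $j\notin A$, put
$$\mu_{j,A}=\mathbb E\Big[W_j\,\varphi(V_j)\otimes\bigotimes_{i\in A}\varphi(V_i)\Big].$$

**Proposition 2.** For every law of $(Y,X)$, we have $\mathbb E[W_j\mid V]=0$ almost surely if and only if $j\notin S$. More precisely:

1. If $j\notin S$, then $\mu_{j,A}=0$ for every $A$.
2. If $j\in S$, then $\mu_{j,S\setminus\{j\}}\ne0$.

The proof is in Appendix B.1.

### 3.2 Cancelling the Noise

Summing $\|\mu_{j,A}\|^2$ over $A\cup\{j\}\subseteq J$ gives an objective with no masking. It rewards noise, however, because $\mu_{j,A}$ stays nonzero when noise variables are added to $A$. We remove these terms by counting the noise variables in $A$ modulo small integers.

For an integer $\ell\ge1$, take independent copies $(W^\nu,V^\nu)$, $\nu\in\mathbb Z/\ell$, and let $\omega=e^{2\pi\mathrm i/\ell}$. In the complexified feature space, define
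$$\xi_i=\sum_{\nu}\omega^\nu\varphi(V_i^\nu),\qquad G_\ell(j,A)=\mathbb E\Big[W_j^0\,\varphi(V_j^0)\otimes\bigotimes_{i\in A}\xi_i\Big].$$
Rotating the copies shows that $G_\ell(j,A)$ vanishes unless $\ell$ divides the number of noise variables in $A$.

Choose a nonempty finite set $L$ of positive integers with $\operatorname{lcm}(L)\ge s$, and define
$$\Phi_L(\beta)=\sum_{j=1}^p\ \sum_{A\not\ni j,\ |A|<s}c(j,A)\,\beta_j\prod_{i\in A}\beta_i,\qquad c(j,A)=\prod_{\ell\in L}\|G_\ell(j,A)\|^2 .$$

**Theorem 3.** The function $\Phi_L$ has the following properties.

1. For every law $P$, it does not depend on $\beta_{S^c}$.
2. If $P\in\mathcal P_s$, then $\partial\Phi_L/\partial\beta_j>0$ for all $j\in S$ whenever all weights in $S$ are positive.
3. The objective $J\mapsto\Phi_L(\mathbf 1_J)$ is polynomial of order $m=4\sum_{\ell\in L}\ell$. On $\mathcal P_s$, its maximizers are exactly the supersets of $S$, so it is correct there.
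4. Its response exponent is $2|L|$.
5. Its kernel can be evaluated on one $m$-tuple in $O(p(s+m^2))$ operations.

The proof is in Appendix B.2.

**Remark (choosing $L$).** Let $L$ consist of the primes up to $z$, where $z$ is the least value for which their product reaches $s$. By the prime number theorem, $z=(1+o(1))\log s$ and these primes sum to $(1+o(1))z^2/(2\log z)$. Together with Theorem 1, this shows that the least order $m^*$ of an objective correct on $\mathcal P_s$ satisfies
$$\log_2 s<m^*\le(2+o(1))\frac{\log^2 s}{\log\log s},$$
uniformly in $p\ge s$. For instance, order $164$ handles $30{,}030$ signal variables.

The choice $L=\{s\}$ gives a quadratic response at order $4s$, within a factor of four of Theorem 2. For a fixed even $r$, Bertrand's postulate supplies $r/2$ distinct primes between $s^{2/r}$ and a constant multiple of it. The least order with response exponent $r$ therefore lies between $s^{1/(r-1)}$ and $C_r s^{2/r}$.

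## 4. A Finite Sample Algorithm

The objective $\Phi_L$ shows what is possible, but its high powers make it unattractive for data analysis. A simpler method results if the score of a variable may look at features outside the selected set.

Fix weights $\beta\in[0,1]^p$ in advance, and let
$$K_j(v,v')=k(v_j,v_j')\prod_{i\ne j}\big(1-\beta_i+\beta_i\,k(v_i,v_i')\big).$$
Let $(\tilde W,\tilde V)$ be an independent copy of $(W,V)$. Expanding the product gives
$$T_j:=\mathbb E\big[W_j\tilde W_jK_j(V,\tilde V)\big]=\sum_{A\not\ni j}\ \prod_{i\in A}\beta_i\prod_{i\notin A\cup\{j\}}(1-\beta_i)\ \|\mu_{j,A}\|^2. \tag{1}$$
If all weights lie in $(0,1)$, Proposition 2 gives $S=\{j:T_j>0\}$. Each $T_j$ has order four. This is consistent with Theorem 1, because $\sum_{j\in J}T_j$ is not a function of $P_J$.

**Algorithm 1 (concordance screening).** The input consists of $2n$ i.i.d. observations, the weights $\beta$, and an integer $R\ge1$.

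1. Split the data into $n$ disjoint pairs and form $(W^t,V^t)$ for $t\in[n]$.
2. For $\varepsilon\in\{\pm1\}^n$, define
$$\hat T_j(\varepsilon)=\frac1{n^2}\sum_{t,t'}\varepsilon_t\varepsilon_{t'}W_j^tW_j^{t'}K_j(V^t,V^{t'}).$$
3. Draw independent uniform sign vectors $\varepsilon^1,\dots,\varepsilon^R$.
4. Return $\hat S=\{j:\hat T_j(\mathbf 1)>\max_{l\le R}\max_{i\le p}\hat T_i(\varepsilon^l)\}$.

The cost is $O(Rn^2p)$. No conditional probability is estimated.

### 4.1 Controlling False Positives

**Theorem 4.** For every law $P$, every $n$ and every fixed $\beta$,
$$\Pr(\hat S\not\subseteq S)\le\frac1{R+1}.$$

### 4.2 Recovering Signals

**Theorem 5.** Let $\delta\in(0,1)$ and $\lambda=8+16\log(p(R+1)/\delta)$. With probability at least $1-\delta$, the set $\hat S$ contains every $j$ with $nT_j>\lambda$.

Suppose further that $S\ne\emptyset$ and $\beta=\mathbf 1/p$. Put $\gamma=\min_{j\in S}\|\mu_{j,S\setminus\{j\}}\|^2$, which is positive and depends only on $P_S$. If
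$$n>e\lambda\,p^{|S|-1}/\gamma,$$
then $\hat S=S$ with probability at least $1-\delta-1/(R+1)$.

Both proofs are in Appendix C.

**Remark.** The general guarantee in [8] is a sufficient subset of $S$, and the high-dimensional results there treat particular signal types. Theorem 5 recovers $S$ itself for every signal. It requires $n$ of order $p^{|S|-1}\log p$, against $p^{2(|S|-1)}\log p$ for pure interactions in [8]. We do not claim that this rate is optimal. For hierarchical signals, the iterative method of [8] has the better guarantee. Note also that $S$ includes variables that are dependent with the signal but redundant for prediction.

## 5. Conclusions

For subset selection with dependent noise, no choice of kernel, normalization by a second U-statistic, or fixed tuple size removes masking without rewarding noise. The tuple size must grow with the number of signal variables. Polylogarithmic growth suffices, while a polynomial objective with quadratic response needs linear growth. The gap between our general bounds remains; a sharper version of Lemma 1 would improve Theorem 1 directly.

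## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Proposition 1

Call a positive law of $(Y,X_J)$ *generic* if $x\mapsto\Pr(Y=1\mid X_J=x)$ is injective. Generic laws are dense, and no proper subset of $J$ is sufficient for such a law.

For generic $P\in\mathcal B_s$, Axiom 1 makes $[s]$ the maximizer. By continuity, $[s]$ is a maximizer for every $P\in\mathcal B_s$.

Next suppose that $X_{J^c}\perp(Y,X_J)$, so that $S\subseteq J$. By the two axioms, some maximizer is a sufficient subset of $J$. If $P_J$ is generic, this subset is $J$ itself. Continuity in $P_J$ now gives
$$\Phi(J;P)=\Phi([s];P)\qquad\text{whenever }X_{J^c}\perp(Y,X_J). \tag{2}$$

Given $J\subseteq K$, replace the features outside $K$ by independent fair bits. This changes neither $\Phi(J;P)$ nor $\Phi(K;P)$. By (2), $K$ is now a maximizer, which gives the inequality. If $X_{K\setminus J}\perp(Y,X_J)$, then (2) also applies to $J$, which gives equality. If $Y\not\perp X_K\mid X_J$, then $J$ is not sufficient and hence is not a maximizer. ∎

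### A.2 Proof of Lemma 1

Write $\kappa(z)=\Lambda(z^{\otimes m})$, where $\Lambda$ is linear and invariant under permutations of the $m$ copies.

First, $\Lambda(\eta\otimes\zeta)=0$ whenever $\zeta$ occupies all $m$ copies of a nonempty set $N$ of factors and is symmetric in the copies. For $\eta=\psi^{\otimes m}$ and $\zeta=\chi^{\otimes m}$, this is the hypothesis. Tensor powers span the symmetric tensors, so it holds for all symmetric $\eta$ and $\zeta$. By invariance of $\Lambda$, an arbitrary $\eta$ may be replaced by its symmetrization.

For $T\subseteq[m]$ with $|T|=r$, let $e_T\in(\mathbb R^2)^{\otimes m}$ have $b$ in the positions $T$ and $a$ elsewhere. Define $w_T\in U^{\otimes m}$ in the same way, with $v$ in the positions $T$ and $u$ elsewhere. Fix one such $T$. By invariance, the coefficient of $\theta^r$ equals
$$\binom mr\Lambda\big(w_T\otimes e_T^{\otimes d}\big).$$

Since $d\ge\binom mr$, there is a list $T_1,\dots,T_d$ of $r$-subsets in which every $r$-subset appears. For each permutation $\pi$ of $[m]$, some $j$ has $\pi T_j=T$. Hence
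$$0=\sum_\pi\bigotimes_{j=1}^d(e_T-e_{\pi T_j})=\sum_{N\subseteq[d]}(-1)^{|N|}\Big(\bigotimes_{j\notin N}e_T\Big)\otimes\Big(\sum_\pi\bigotimes_{j\in N}e_{\pi T_j}\Big).$$
The last factor is symmetric in the copies. Tensor with $w_T$ and apply $\Lambda$. Every term with $N\ne\emptyset$ vanishes, leaving $m!\,\Lambda(w_T\otimes e_T^{\otimes d})=0$. ∎

### A.3 Proof of Theorem 1

On binary features, $\Phi(J;\cdot)$ is a ratio of homogeneous polynomials of degree $m$ in the cell probabilities of $P_J$. Write it in lowest terms as $H_J/D_J$, where both polynomials are homogeneous of degree $m_J\le m$. For the zero function, take $H_J=0$, $D_J=1$ and $m_J=0$.

The polynomial $D_J$ has no zero on positive measures. Scale it to equal one at the uniform law. The ratio extends to all positive measures by homogeneity, and so does Proposition 1.

**Step 1: degrees are monotone.** Let $J\subsetneq K$, and fix a positive law $\chi$ of $X_{K\setminus J}$. Proposition 1 gives
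$$H_K(\psi\otimes\chi)\,D_J(\psi)=H_J(\psi)\,D_K(\psi\otimes\chi) \tag{3}$$
for all positive measures $\psi$ on $(Y,X_J)$. This is therefore a polynomial identity in $\psi$. By coprimality, $D_J$ divides the nonzero polynomial $D_K(\cdot\otimes\chi)$. Thus $m_J\le m_K$.

**Step 2: equal degrees leave nothing to cancel.** Suppose that $m_J=m_K$. By Step 1 and (3),
$$D_K(\psi\otimes\chi)=c(\chi)D_J(\psi),\qquad H_K(\psi\otimes\chi)=c(\chi)H_J(\psi),$$
with $c(\chi)\ne0$. We claim that $c\equiv1$.

Fix a signed measure $\Delta$ on $(Y,X_K)$ whose marginal on $(Y,X_J)$ is zero. For positive $\psi$, Proposition 1 shows that
$$t\mapsto\Phi(K;\psi\otimes\chi+t\Delta)$$
has a local minimum at zero. Differentiating and cancelling $c(\chi)$ gives
$$D_J(\psi)\,(\partial_\Delta H_K)(\psi\otimes\chi)=H_J(\psi)\,(\partial_\Delta D_K)(\psi\otimes\chi).$$
This is again a polynomial identity in $\psi$, so $D_J$ divides $(\partial_\Delta D_K)(\cdot\otimes\chi)$. The latter has degree less than $m_J$, and must vanish identically.

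Now take $\Delta=\psi_0\otimes(\chi'-\chi)$, where $\psi_0$ is uniform and $\chi'$ is another positive law. Evaluating at $\psi=\psi_0$ shows that the derivative of $c$ at $\chi$ toward $\chi'$ is zero. Hence $c$ is constant on positive laws, and our scaling makes it one.

**Step 3: a large block raises the degree.** Put $d_i=\binom i{\lfloor i/2\rfloor}$. Let $B$ be disjoint from $J$ with $|B|=d_{m_J}$. We claim that $m_{J\cup B}>m_J$.

Otherwise, by Step 1, all sets between $J$ and $J\cup B$ have the same degree. Consider
$$\kappa(P)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}H_{J\cup A}(P_{J\cup A}),$$
which is homogeneous of degree $m_J$. Suppose that $P=\psi\otimes\chi$ is positive and that $\chi$ occupies a nonempty set $N\subseteq B$. By Step 2, $H_{J\cup A}(P_{J\cup A})$ depends on $A$ only through $A\setminus N$, so the alternating sum is zero. Positive pairs $(\psi,\chi)$ form an open set. Hence $\kappa$ vanishes on all split tensors, where $U$ is the space of signed measures on $(Y,X_J)$.

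Let $Q$ be the law under which $(Y,X_B)$ is an XOR signal of strength $1/2$ and $X_J$ is independent and uniform. Lemma 1 applies to every $r\le m_J$, so $\kappa(Q)=0$. For each proper $A\subsetneq B$, the marginal $Q_{J\cup A}$ is uniform. Step 2 therefore gives
$$0=\kappa(Q)=H_{J\cup B}(Q)-H_J(Q_J).$$
The same argument applies to the denominators. Thus $\Phi(J\cup B;Q)=\Phi(J;Q)$. Since $Y\not\perp X_B\mid X_J$ under $Q$, this contradicts Proposition 1.

**Step 4: counting.** Start from $J=\emptyset$ and repeatedly add a block as in Step 3. The degrees increase strictly, so the degree exceeds $m$ after at most
$$\sum_{i=0}^m d_i\le1+\sum_{i=1}^m2^{i-1}=2^m$$
variables have been added. No degree exceeds $m$, so fewer than $2^m$ variables are available. ∎

### A.4 Proof of Theorem 2

Regard each $\Phi(A;\cdot)$ as a homogeneous polynomial of degree $m$, and put
$$\kappa=\sum_{A\subseteq[s]}(-1)^{s-|A|}\Phi(A;\cdot).$$
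For every nonempty $N\subseteq[s]$, we also have
$$\kappa=\sum_{A\subseteq[s]}(-1)^{s-|A|}\big[\Phi(A;\cdot)-\Phi(A\setminus N;\cdot)\big].$$
By Proposition 1, each bracket is nonnegative on the open cone of positive measures. It is zero at those positive measures that split across $N$, so its gradient is zero there too.

Let $\kappa'$ be the derivative of $\kappa$ in the direction $b^{\otimes(s+1)}$. It has degree $m-1$. It vanishes on positive split tensors, and hence on all split tensors.

The proper marginals of $P_\theta$ are uniform, so Proposition 1 gives
$$\kappa(P_\theta)=\Phi([s];P_\theta)-\Phi(\emptyset;P_\theta).$$
Consequently $\kappa'(P_\theta)=\frac{d}{d\theta}\kappa(P_\theta)$ has a nonzero coefficient at $\theta^{r-1}$. Lemma 1 forces $s<\binom{m-1}{r-1}$. ∎

## Appendix B. Proofs for the Construction

### B.1 Proof of Proposition 2

Exchange $(Y,X_S)$ with $(Y',X_S')$, leaving the noise coordinates in place. This preserves the joint law and fixes $V$. It reverses the sign of $W_j$ for every $j\notin S$. Hence $\mathbb E[W_j\mid V]=0$ for those $j$, which proves part 1.

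Now let $j\in S$, and suppose that $\mu_{j,S\setminus\{j\}}=0$. Let $\sigma$ be the finite signed measure $\mathbb E[W_j\mathbf 1\{V_S\in\cdot\}]$. Then
$$0=\iint e^{-\|v-v'\|_1}\,\sigma(dv)\,\sigma(dv')=\int|\hat\sigma(w)|^2\prod_l\frac{dw_l}{\pi(1+w_l^2)}.$$
So $\sigma=0$, which means that $\mathbb E[W_j\mid V_S]=0$.

*Reduction to finite alphabets.* By minimality of $S$, each nonempty $N\subseteq S$ has $X_N\not\perp(Y,X_{S\setminus N})$. Choose a point at which the corresponding distribution function fails to factorize. Cut each axis at the coordinates of these finitely many points, and let $C_i$ be the cell containing $X_i$. Then
$$C_N\not\perp(Y,C_{S\setminus N})\qquad\text{for every nonempty }N\subseteq S. \tag{4}$$

*A common factor.* For each $i\in S$, introduce a block $t_i$ of indeterminates, one per cell. Set
$$f_y(t)=\mathbb E\Big[\mathbf 1\{Y=y\}\prod_{i\in S}t_i(C_i)\Big],\qquad y=0,1.$$
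Both polynomials are nonzero, since a constant $Y$ would give $S=\emptyset$. Both are homogeneous of degree one in each block.

Let $t$ and $t^*$ differ only in block $j$. The random variable
$$(Y-Y')\big(t_j(C_j)t_j^*(C_j')-t_j^*(C_j)t_j(C_j')\big)\prod_{i\in S\setminus\{j\}}t_i(C_i)t_i(C_i')$$
is $W_j$ times a bounded function of $V_S$. Its mean is therefore zero. That mean also equals
$$2\big(f_1(t)f_0(t^*)-f_0(t)f_1(t^*)\big).$$
Hence the rational function $f_1/f_0$ does not depend on $t_j$.

Write $f_y=c\,g_y$ with $g_0,g_1$ coprime. By uniqueness of lowest terms, neither $g_y$ involves $t_j$. Factors of a polynomial that is homogeneous in each block are also homogeneous in each block. Thus $c$ has degree one in the blocks of some set $N\ni j$ and involves no others, while $g_0$ and $g_1$ involve only the blocks in $S\setminus N$.

Comparing coefficients, the mass function of $(Y,C_S)$ is a function of $C_N$ times a function of $(Y,C_{S\setminus N})$. This contradicts (4) and proves part 2. Part 2 in turn shows that $\mathbb E[W_j\mid V]$ is not almost surely zero when $j\in S$. ∎

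### B.2 Proof of Theorem 3

Expanding each $\xi_i$ assigns each $i\in A$ to one of the $\ell$ copies. Let $A_\nu$ be the set assigned to copy $\nu$. Independence of the copies gives
$$G_\ell(j,A)=\sum_{A=A_0\sqcup\dots\sqcup A_{\ell-1}}\omega^{\sum_\nu\nu|A_\nu|}\ \mu_{j,A_0}\otimes\bigotimes_{\nu\ne0}\mathbb E\bigotimes_{i\in A_\nu}\varphi(V_i). \tag{5}$$

**Part 1.** If $j\notin S$, every term of (5) vanishes by Proposition 2. Suppose instead that $j\in S$ and that $N=A\setminus S$ is nonempty. Independence of signal and noise gives
$$G_\ell(j,A)=G_\ell(j,A\cap S)\otimes\mathbb E\bigotimes_{i\in N}\xi_i.$$
A cyclic shift of the copies preserves their law and multiplies $\bigotimes_{i\in N}\xi_i$ by $\omega^{-|N|}$. The last expectation is therefore zero unless $\ell$ divides $|N|$. Since $1\le|N|<s\le\operatorname{lcm}(L)$, some $\ell\in L$ does not divide $|N|$. Hence $c(j,A)=0$ unless $A\cup\{j\}\subseteq S$.

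**Part 2.** Let $j\in S$. By Proposition 2, there is an inclusion-minimal $A\subseteq S\setminus\{j\}$ with $\mu_{j,A}\ne0$. It satisfies $|A|<s$. Only the term with $A_0=A$ survives in (5), so
$$c(j,A)=\|\mu_{j,A}\|^{2|L|}>0. \tag{6}$$
All other coefficients are nonnegative, which gives the claim.

**Part 3.** By parts 1 and 2, $\Phi_L$ has nonnegative coefficients, and the variables that occur in it are exactly those in $S$. This identifies the maximizers. The value $\Phi_L(\mathbf 1_J)$ involves only $P_J$.

For each $\ell\in L$, take $\ell$ fresh pairs and $\ell$ further fresh pairs, marked with a tilde. Define
$$\alpha_j=\prod_{\ell\in L}W_j^0\tilde W_j^0\,k(V_j^0,\tilde V_j^0),\qquad z_i=\prod_{\ell\in L}\sum_{\nu,\nu'}\omega^{\nu-\nu'}k(V_i^\nu,\tilde V_i^{\nu'}),$$
where each factor uses its own pairs and its own root of unity. Then
$$c(j,A)=\mathbb E\operatorname{Re}\Big(\alpha_j\prod_{i\in A}z_i\Big).$$
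This is the expectation of a bounded kernel on $4\sum_{\ell\in L}\ell$ observations.

**Part 4.** Under $P_\theta$, every proper marginal has an empty signal set. So $\mu_{j,A}=0$ unless $A=[s]\setminus\{j\}$.

For this $A$, the vector $\mu_{j,A}$ is a polynomial of degree at most two in $\theta$. Its constant coefficient contains the factor $\sum_{y,y'}(y-y')=0$. Its quadratic coefficient contains the factor $\sum_{y,y'}(y-y')(-1)^{y+y'}=0$. Its linear coefficient is nonzero by Proposition 2. By (5) and (6), $\Phi_L(\mathbf 1_{[s]})$ is a positive multiple of $\theta^{2|L|}$, while $\Phi_L(0)=0$.

**Part 5.** Computing all $\alpha_i$ and $z_i$ costs $O(pm^2)$. The kernel of $\Phi_L(\beta)$ is the real part of the sum of the coefficients of $u,ut,\dots,ut^{s-1}$ in
$$\prod_{i=1}^p(1+t\beta_iz_i+u\beta_i\alpha_i).$$
Multiplying these factors modulo $(u^2,t^s)$ costs $O(ps)$. ∎

## Appendix C. Proofs for the Algorithm

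### C.1 Proof of Theorem 4

Assume that $S^c\ne\emptyset$, and let $M(\varepsilon)=\max_{j\notin S}\hat T_j(\varepsilon)$. The exchange in Appendix B.1 can be performed separately in each pair. So for any fixed signs $\varepsilon$, the array $(V^t,\varepsilon_tW^t_{S^c})_{t\le n}$ has the same law as $(V^t,W^t_{S^c})_{t\le n}$.

Let $\varepsilon^0$ be a further independent uniform sign vector. Then
$$\big(M(\mathbf 1),M(\varepsilon^1),\dots,M(\varepsilon^R)\big)\overset{d}{=}\big(M(\varepsilon^0),M(\varepsilon^0\odot\varepsilon^1),\dots,M(\varepsilon^0\odot\varepsilon^R)\big).$$
The sign vectors on the right are i.i.d. and independent of the data, so this vector is exchangeable. A false positive requires its first entry to exceed all the others strictly. That event has probability at most $1/(R+1)$. ∎

### C.2 Proof of Theorem 5

The kernel $K_j$ is positive semidefinite with unit diagonal. Let $\Psi_j$ be its feature map. Then
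$$\sqrt{T_j}=\big\|\mathbb E\,W_j\Psi_j(V)\big\|,\qquad\sqrt{\hat T_j(\varepsilon)}=\Big\|\frac1n\sum_t\varepsilon_tW_j^t\Psi_j(V^t)\Big\|.$$

Consider an average of $n$ i.i.d. Hilbert space vectors of norm at most one. Its distance from its mean has expectation at most $n^{-1/2}$, and changing one vector changes this distance by at most $2/n$. By the bounded differences inequality [11], the distance exceeds
$$\tau=\frac{1+\sqrt{2u}}{\sqrt n}$$
with probability at most $e^{-u}$.

Apply this bound to all $p(R+1)$ averages, with $u=\log(p(R+1)/\delta)$. The randomly signed averages have mean zero. With probability at least $1-\delta$, every randomized score is therefore at most $\tau^2$, and $\sqrt{\hat T_j(\mathbf 1)}\ge\sqrt{T_j}-\tau$ for all $j$. On this event, every $j$ with $T_j>4\tau^2$ is selected. Since $4n\tau^2\le8+16u=\lambda$, the first claim follows.

For $\beta=\mathbf 1/p$, keep only the term $A=S\setminus\{j\}$ in (1). This gives $T_j\ge e^{-1}p^{-(|S|-1)}\gamma$ for every $j\in S$. Combining the first claim with Theorem 4 proves the second. ∎
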